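# Segregation Thresholds in Network Creation with Two Types of Homophilic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Network creation games with homophilic agents (Bullinger, Lenzner, and Melnichenko, 2022) model how a preference for similar partners can turn into segregation. For edge price $\alpha>1$, both segregated and integrated networks can be pairwise stable, and the outcome of best responses was examined by simulation. We determine this outcome in two settings, for two types that each form a constant share of the $n$ agents. It is governed by the premium $\pi$ that an isolated agent pays for a partner of the other type, which is $\alpha$ in one of the two games and $\alpha/2$ in the other.

Let the types be equally large. If best responses start from the empty network and $\alpha\ge\log^3n$, then the global segregation of the first connected network tends to $1$ for $\pi\gg\sqrt n$ and to $3/4$ for $\pi\ll\sqrt n$, with a Brownian limit law in between. This network is pairwise stable with high probability, although in one of the games we only prove approximate stability unless $\pi\gg\sqrt n$. If agents are occasionally replaced by newcomers and isolated agents move first, then every initial network and every $\alpha\ge2$ can be treated. The long-run share of time spent in complete segregation is $K(\pi/\sqrt n)/3+o(1)$ for $\pi<n/2-1$, where $K$ is Kolmogorov's distribution function, and exactly $1$ otherwise.

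## 1 Introduction

Schelling (1971) showed that mild individual preferences can produce a sharply divided society. His agents choose locations in a fixed environment. In a social network, the agents build the environment themselves, and they have a strong reason to cross group boundaries: they want to be close to everybody.

Bullinger, Lenzner, and Melnichenko (2022) captured this conflict in two network creation games, the ICF-NCG and the DEI-NCG. For two types, they proved that all stable networks are highly segregated when the edge price $\alpha$ lies in a short interval below $1$. For larger prices, stability makes no prediction. A star, in which everybody shares the same center, is stable for $\alpha\ge1$. A double star, in which a single edge joins the two types, is stable for $\alpha\ge4/3$.

The authors therefore simulated best responses. They found little segregation for small $\alpha$, high segregation from all tested initial networks for large $\alpha$, and very similar behavior in both games. This raises the question of how much homophily it takes for selfish agents to segregate.

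We answer this question in two settings. In both, the outcome depends on the cost function only through the *premium* $\pi$, the extra amount that an isolated agent pays if her first partner has the other type. The ICF-NCG with price $2\alpha$ has the same premium as the DEI-NCG with price $\alpha$, which makes the similarity of the games exact. We describe the results for two equally large types. The theorems also treat unequal types of linear size.

First, we run best responses with uniformly random activation from the empty network, for $\alpha\ge\log^3n$. We determine both segregation measures of the first connected network (Theorem 4.4). They tend to $1$ in probability if and only if $\pi/\sqrt n\to\infty$. With high probability the dynamics stop at this network in the DEI-NCG. In the ICF-NCG they stop above the threshold, and otherwise the network is approximately stable.

Second, we add population turnover at an arbitrary positive rate and let isolated agents move first. For every $\alpha\ge2$, the long-run behavior is then independent of the initial network (Theorem 5.3). There are three phases:

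- For $\pi\ll\sqrt n$, the network is almost always close to a star.
- For $\sqrt n\ll\pi<n/2-1$, it alternates between stars and double stars, and is completely segregated one third of the time.
- For $\pi\ge n/2-1$, it becomes a double star forever.

These results exhibit Schelling's paradox in network creation. For $\sqrt n\ll\pi\ll n$, the premium is a vanishing fraction of any agent's cost, and all agents but one prefer a star to the double star. Nevertheless, segregation forms from scratch, and under turnover it keeps returning. The reason is that a newcomer weighs the premium only against the *difference* in centrality between two hubs, which is of order $\sqrt n$.

The results have two main limitations. We do not analyze the dynamics without turnover from the connected initial networks used in the simulations. With turnover, we do not bound the time needed to forget an arbitrary initial network.

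## 2 Related Work

The network creation game is due to Fabrikant et al. (2003). Corbo and Parkes (2005) studied its bilateral version under pairwise stability (Jackson and Wolinsky, 1996). Kawald and Lenzner (2013) showed that improving moves need not converge in several variants, including a bilateral one. Our cost functions, segregation measures, and best-response rule are those of Bullinger et al. (2022). We treat disconnected networks as Friedrich et al. (2023) do. Link formation from the empty network and its perturbed long-run behavior were studied for other payoffs by Watts (2001) and Jackson and Watts (2002).

For residential models, Young (1998) and Zhang (2004) proved that noisy dynamics select segregated states, and Brandt et al. (2012) analyzed unperturbed dynamics on a ring. For networks, de Martí and Zenou (2017) study equilibria of a connections model with two communities. Henry, Prałat, and Zhang (2011) prove segregation for biased random rewiring, and Bramoullé et al. (2012) study long-run integration in a growing network. In the last two models, agents do not minimize distances.

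The tipping mechanism in our proofs is that of Arthur (1989), where two kinds of adopters choose between two technologies and a random walk is absorbed at a barrier. We show that this mechanism arises in the network creation game, with hubs in the role of technologies. Attachment by a trade-off between centrality and another cost goes back to Fabrikant, Koutsoupias, and Papadimitriou (2002). Replacing agents is a standard perturbation in evolutionary game theory (Kandori, Mailath, and Rob, 1993). The potential in Lemma 5.2 adapts the one used by Lenzner (2011) for swaps in trees.

## 3 Preliminaries and Model

There are $n_B$ blue and $n_R\ge n_B$ red agents. Put $n=n_B+n_R$, $p=n_B/n$, and $\Delta=n_R-n_B$. Throughout, $p\ge p_0$ for a constant $p_0>0$, and $n$ is sufficiently large. The price $\alpha$ may depend on $n$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

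**Costs.** An edge is *monochromatic* if its endpoints have the same type and *bichromatic* otherwise. Suppose that agent $u$ has $f$ neighbors of her own type and $e$ of the other type in the network $G$. Her cost is $a(f,e)+d_G(u)$, where $d_G(u)=\sum_vd_G(u,v)$ and

$$a^{\mathrm{ICF}}(f,e)=\alpha(f+e)\Big(1+\frac1{f+1}\Big),\qquad a^{\mathrm{DEI}}(f,e)=\alpha\Big(f+e+\sum_{i=1}^e\frac1i\Big).$$

The price of one more edge is therefore as follows.

| | monochromatic | bichromatic |
|---|---|---|
| ICF-NCG | $\alpha\big(1+\frac{1-e}{(f+1)(f+2)}\big)$ | $\alpha\big(1+\frac1{f+1}\big)$ |
| DEI-NCG | $\alpha$ | $\alpha\big(1+\frac1{e+1}\big)$ |

The monochromatic price is always strictly smaller. The *premium* is $\pi=a(0,1)-a(1,0)$. It equals $\alpha/2$ in the ICF-NCG and $\alpha$ in the DEI-NCG. We write $\ell=\lfloor\pi\rfloor+1$.

Agents in different components have distance $M$, where $M>\alpha n^3$. Hence every agent first maximizes the size of her component.

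**Stability and segregation.** A network is *pairwise stable* if no agent strictly gains from deleting an incident edge and no two agents both strictly gain from adding an edge between them. The *global segregation* $GS$ is the fraction of monochromatic edges. The *local segregation* $LS$ is the average of $f/(f+e)$ over all agents.

**Best responses.** An activated agent may delete an incident edge, or add an edge to an agent who strictly gains from it. She makes the move that lowers her cost most, if any move lowers it. Ties are broken in favor of partners of her own type, and then uniformly at random.

**Lemma 3.1.** *An activated isolated agent attaches to a largest other component $T$, at a vertex $v$ minimizing*
$$d_T(v)+(\ell-\tfrac12)\cdot\mathbf 1[v\text{ has the other type}].\tag{1}$$
*If the network consists of one tree and some isolated agents, then an activated agent of the tree adds an edge to an isolated agent, of her own type if possible.*

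*Proof.* The agent maximizes the size of her component, and every agent in another component accepts her. An isolated agent then minimizes $d_T(v)$, plus $\pi$ if $v$ has the other type. Distances are integers, so the tie rule allows us to replace $\pi$ by $\ell-\frac12$. For an agent of the tree, all isolated partners give the same distance cost, and a monochromatic edge is cheaper. ∎

**Hubs.** Suppose that a tree $T$ has two adjacent distinguished vertices $h$ and $g$ of different types, called *hubs*. The *side* of a hub is its component in $T-hg$. Its *lead* is the size of its side minus the size of the other side. The lead of $h$ equals $d_T(g)-d_T(h)$.

We call $T$ a *two-hub tree* if all other vertices are leaves attached to a hub. These leaves are *followers*, and a follower is *foreign* if her hub has the other type. The *double star* $\mathbf{DS}_n$ is the two-hub tree on all agents without foreign followers. It has exactly one bichromatic edge, and we call it *completely segregated*. A star containing both types is a two-hub tree as well. Any leaf whose type differs from that of the center may serve as the second hub.

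**Lemma 3.2.** *Let isolated agents attach to a tree $T$ one after another according to (1).*

1. *A monochromatic star remains one until an agent of the other type attaches to its center and becomes the second hub.*
2. *A two-hub tree remains a two-hub tree. If a hub has lead at least $\ell$, then all later agents attach to it. Otherwise, the next agent attaches to the hub of her own type.*

*Proof.* The center of a star minimizes $d_T$. For a single edge, we call the chosen endpoint the center. This proves the first statement.

In a two-hub tree, a follower of $h$ has distance cost $d_T(h)+|T|-2$. This exceeds $d_T(h)$. It also exceeds $d_T(g)$ unless $g$ has no followers, in which case $T$ is a star and we may choose which leaf to call $g$. So the most central vertex of each type is its hub, and (1) gives the stated choice. Attaching to a hub increases its lead. ∎

## 4 Network Creation from Scratch

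In this section, $\alpha\ge\log^3n$ and the initial network is empty. In step $t$, a uniformly random agent $u_t$ plays a best response.

By Lemma 3.1, step $1$ creates a monochromatic edge, and each later step adds one agent to a growing tree. If $u_t$ is isolated, she *joins* the tree. Otherwise, she *recruits* an isolated agent. After $n-1$ steps, we obtain a spanning tree $G$. No edge has been deleted, so everything below also applies to the add-only dynamics.

Let $X_t=1$ if $u_t$ is red and $X_t=-1$ otherwise. Define
$$Z_t=X_1+\sum_{i\le t}X_i,\qquad \tau=\min\big(\{t<n:|Z_t|\ge\ell\}\cup\{n\}\big),\qquad\theta=\tau/n.$$
While both types have isolated agents, the agent entering in step $t$ has the type of $u_t$. During this period, $Z_t$ is the number of red agents minus the number of blue agents in the tree. Put $t_0=\lfloor n^{1/3}\rfloor$ and $m=\lceil2\sqrt n\log n/p_0\rceil$.

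We first show that recruiting does not disturb the competition between the hubs.

**Lemma 4.1.** *There is $s=O(\log n)$ such that the following holds w.h.p.*

1. *Nobody is recruited in the first $t_0$ steps, and both types have isolated agents until step $n-m$.*
2. *Two adjacent hubs appear within $O(\log^2n)$ steps. Every later joiner attaches to the hub of her own type, unless the other hub has lead at least $\ell$, in which case she attaches to that hub.*
3. *Deleting the hubs from $G$ leaves components of size at most $s$.*

*Proof.* The probability of a recruitment in the first $t_0$ steps is at most $t_0^2/n=o(1)$. By Hoeffding's inequality, w.h.p.
$$\big|\,|\{i\le t:u_i\text{ is blue}\}|-pt\,\big|\le\sqrt t\,\log n\qquad\text{for all }t<n.\tag{2}$$
This gives the first statement.

Let every joiner and each endpoint of the first edge found a *clan*, and put every recruited agent into the clan of her recruiter. A clan of size $N$ grows with probability $N/n$ in each step. Thus the expectation of $N(N+1)\cdots(N+k-1)$ is multiplied by $1+k/n$ per step, and its final value is at most $k!\,\mathrm e^k$. Take $k=\lceil2\log n\rceil$ and $s=\lceil\mathrm e^2k\rceil$. By Markov's inequality, a given clan reaches size $s$ with probability at most $(\mathrm ek/s)^k\le n^{-2}$. So w.h.p. no clan exceeds size $s$.

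Assume that all these events hold. By (2), both types enter within $O(\log^2n)$ steps. Up to step $t_0$, the second statement follows from Lemma 3.2. We continue by induction.

Let $T$ be the current tree, with blue hub $b$ and red hub $r$. Each component of $T-\{b,r\}$ lies within a clan. Hence every non-hub $v$ on the side of a hub $h$ satisfies
$$d_T(v)\ge d_T(h)+|T|-2s>d_T(h).\tag{3}$$
Consider a red joiner. The argument for a blue joiner is the same. By (3), the only non-hub she might choose is a red vertex $v$ on the side of $b$.

If the side of $r$ has more than $s$ agents, then $d_T(r)<d_T(b)+|T|-2s\le d_T(v)$, so she prefers $r$ to $v$.

Otherwise, note that by (2) more than $s$ red agents joined in the first $\lceil\log^3n\rceil$ steps. One of them must have preferred $b$ to $r$, and therefore $\ell=O(\log^3n)$. Since $|T|>t_0$, inequality (3) shows that she prefers $b$ to $v$.

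Thus she attaches to a hub, and (1) determines which one. The third statement follows as well. ∎

If $\tau<n-m$, then at time $\tau$ one hub $h$ has lead $\ell$. Call the other hub $g$. Recruitments can reduce the lead of $h$ again, but we show that it soon becomes safe.

**Lemma 4.2.** *Fix $\delta>0$. W.h.p., either $\tau\ge(1-2\delta)n$, or the type of $g$ has population share $p+o(1)$ and $h$ has lead at least $\ell$ at all times from $\tau+\delta n$ to $(1-\delta)n$.*

*Proof.* We stop the process if a type runs out of isolated agents or the rule in Lemma 4.1(2) fails. This happens before step $n-m$ with probability $o(1)$. Suppose that $\tau<(1-2\delta)n$.

The walk $Z$ reaches $-\ell$ with probability at most $(n_B/n_R)^{\ell-1}$. If $n_B/n_R\le1-\ell^{-1/2}$, this is $o(1)$, and otherwise $p=\frac12-o(1)$. So we may assume that the type of $h$ has share at least $\frac12-o(1)$ and the type of $g$ has share $p+o(1)$.

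Let $Y_t$ be the lead of $h$. It changes by $\pm1$ in each step. At time $\tau$, the sides coincide with the types. As long as $Y_t$ stays positive, all tree agents of the type of $h$ lie on its side, and $Y_t$ increases whenever an agent of that type is activated. Hence $Y_t$ dominates a walk with upward probability $\frac12-o(1)$. For fixed $H$ and $\eta>0$, it therefore reaches $\ell+H$ within a constant number of steps with probability at least $1-\eta-o(1)$. It stays positive meanwhile because $\ell\to\infty$.

While $Y_t\ge\ell$, the lead increases unless the activated agent lies on the side of $g$. Up to step $(1-\delta)n$, that side has at most $(1-\delta)n/2$ agents, so the upward probability is at least $(1+\delta)/2$. By the gambler's ruin bound, the lead falls from $\ell+H$ below $\ell$ in this period with probability at most $\big(\frac{1-\delta}{1+\delta}\big)^H$. Now let $H\to\infty$ and $\eta\to0$. ∎

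Next, we examine the stability of $G$.

**Lemma 4.3.** *The following holds w.h.p. In the DEI-NCG, $G$ is pairwise stable. In the ICF-NCG, $G$ is pairwise stable if $\theta=1$. For any $\theta$, it is approximately stable in the following sense: no deletion is profitable, and every new edge has an endpoint whose cost falls by at most an $o(1)$ fraction.*

*Proof.* Deleting an edge disconnects $G$. Consider non-adjacent agents $u$ and $v$ at distances $i\le j$ from the hubs $h_u$ and $h_v$ of their sides. Then $v$ is not a hub. Let $C$ be her component after deleting the hubs. For every $w\notin C$,
$$d_G(u,w)\le i+d_G(h_u,w)\le j+1+d_G(h_v,w)=1+d_G(v,w).$$
So the edge $uv$ brings $u$ closer only to agents in $C$, and to each of them by at most $2s$. Her distance cost falls by at most $2s^2=o(\alpha)$. In the DEI-NCG every edge costs at least $\alpha$, so she refuses. The prices in the ICF-NCG are checked in Appendix A. ∎

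We can now determine the segregation of $G$.

**Theorem 4.4.** *Consider either game with two types, $p\ge p_0$, and $\alpha\ge\log^3n$. Best responses with uniformly random activation, started from the empty network, produce a spanning tree $G$ after $n-1$ steps. W.h.p., $G$ has the stability properties of Lemma 4.3, and*
$$GS(G)=1-\frac p2(1-\theta)^2+o(1),\qquad LS(G)=1-p\,(\mathrm e^{\theta-1}-\theta)+o(1).$$

*Proof.* Fix $\delta>0$. Call a step *exceptional* if it lies in $(\tau,\tau+\delta n+1]$ or after $(1-\delta)n$. There are $O(\delta n)$ such steps. Let $J_t=1$ if $\tau<t\le n-m$ and $u_t$ is an isolated agent of the type of $g$, and let $J_t=0$ otherwise. Apart from the edge between the hubs, Lemmas 4.1 and 4.2 show that a non-exceptional step $t$ creates a bichromatic edge exactly if $J_t=1$.

By (2), for non-exceptional $t>\tau$ the conditional probability of $J_t=1$ given the past is $p(1-t/n)+o(1)$. For any deterministic weights $w_t\in[0,1]$, Azuma's inequality therefore gives, w.h.p.,
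$$\frac1n\sum_tJ_tw_t=\frac1n\sum_{t>\tau}p\Big(1-\frac tn\Big)w_t+O(\delta)+o(1).\tag{4}$$
With $w_t=1$, we obtain $1-GS(G)=\frac p2(1-\theta)^2+O(\delta)+o(1)$.

For the local measure, let $A_t$ be the number of activations of $u_t$ in steps $t+1,\dots,n-1$. A non-hub who joins in step $t$ has final degree $1+A_t$. Put $\varphi_t=1/(1+A_t)$. Disregarding the hubs and the endpoints of edges from exceptional steps, we get
$$1-LS(G)=\frac1n\sum_tJ_t\varphi_t+O(\delta)+o(1).$$
Given the first $t$ steps, $A_t$ is binomial with parameters $n-1-t$ and $1/n$. With $\lambda=1-t/n$, we have
$$w_t:=\mathbb E\varphi_t=\frac{1-\mathrm e^{-\lambda}}{\lambda}+o(1).$$

To replace $\varphi_t$ by $w_t$, let $t<t'$ and condition on the first $t'$ steps. If $J_t=J_{t'}=1$, then $u_t\ne u_{t'}$. The numbers of future activations of two distinct agents are within total variation distance $O(1/n)$ of independent Poisson variables. Moreover, $\varphi_{t'}-w_{t'}$ has conditional mean $0$. Hence
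$$\mathbb E\big[J_tJ_{t'}(\varphi_t-w_t)(\varphi_{t'}-w_{t'})\big]=O(1/n).$$
So $\sum_tJ_t(\varphi_t-w_t)$ has second moment $O(n)$ and is $o(n)$ w.h.p. Now (4) yields
$$1-LS(G)=p\int_0^{1-\theta}(1-\mathrm e^{-\lambda})\,d\lambda+O(\delta)+o(1).$$
The integral equals $\mathrm e^{\theta-1}-\theta$, and $\delta$ was arbitrary. ∎

The threshold can be read off from the walk $Z$.

**Corollary 4.5.** *In the setting of Theorem 4.4, the following holds.*

1. *If $(\pi-\Delta)/\sqrt n\to\infty$, then w.h.p. $\theta=1$, and the dynamics of both games stop in a pairwise stable network with $O(\sqrt n\log n)$ bichromatic edges.*
2. *If $\pi=o(\sqrt n+\Delta)$, then w.h.p. $GS(G)=1-p/2+o(1)$ and $LS(G)=1-p/\mathrm e+o(1)$.*
3. *If $\Delta/\sqrt n\to\infty$, then w.h.p. $\theta=\min\{1,\pi/\Delta\}+o(1)$.*
4. *If $\pi/\sqrt n\to c\in(0,\infty)$ and $\Delta/\sqrt n\to\nu<\infty$, then $\theta$ converges in distribution to $\min\{1,\inf\{x:|W_x+\nu x|=c\}\}$, where $W$ is a standard Brownian motion.*

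*Proof.* By Kolmogorov's inequality, $\max_t|Z_t-t\Delta/n|$ is $O(\sqrt n)$ in probability. This gives the third statement and $\theta=1$ in the first. If $\theta=1$, all bichromatic edges but one arise in the last $m$ steps. If $\Delta/\sqrt n\to\nu$, then the rescaled walk converges to $W_x+\nu x$ by Donsker's theorem. This gives the fourth statement, and it gives $\theta\to0$ if $\pi=o(\sqrt n)$. The second statement follows from this and the third statement by passing to subsequences. ∎

## 5 Network Creation with Turnover

We now allow arbitrary initial networks and every $\alpha\ge2$. Fix $\varepsilon\in(0,1]$. A period of the *turnover dynamics* has two parts.

1. With probability $1-\varepsilon$, a uniformly random agent plays a best response. With probability $\varepsilon$, a uniformly random agent is *replaced* by a newcomer of the same type, which deletes all her edges.
2. While there are isolated agents, a uniformly random one of them plays a best response.

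We observe the network at the end of each period and identify networks that agree up to a type-preserving isomorphism.

A two-hub tree on all agents is *captured* by its hub $h$ if $h$ has a foreign follower, $h$ has lead at least $\ell+1$, and the other hub has no foreign follower. Let $\mathcal D$ consist of $\mathbf{DS}_n$ and all captured trees.

**Lemma 5.1.** *Every network in $\mathcal D$ is pairwise stable, and the turnover dynamics never leave $\mathcal D$. Moreover, the following holds.*

1. *In a tree captured by $h$, replacing an agent other than $h$ gives a tree captured by $h$, and the other side does not grow. Replacing the other hub gives a star.*
2. *In $\mathbf{DS}_n$, replacing a hub gives a star if the opposite type has more than $\pi+1$ agents. Otherwise, it gives $\mathbf{DS}_n$.*

*Proof.* An edge between two followers saves each of them at most $2$ and costs at least $\alpha\ge2$. An edge from a hub to a follower of the other hub saves the hub $1$. If this edge is bichromatic, it costs at least $\alpha$. If it is monochromatic, then the follower is foreign, so the hub has $e=1$ and pays $\alpha$. This proves stability.

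Let $h$ capture the tree. After a follower is removed, $h$ still has lead at least $\ell$. After the other hub is removed, a star with center $h$ remains. A foreign follower serves as its second hub, and $h$ again has lead at least $\ell$. In both cases, all isolated agents attach to $h$ by Lemma 3.2. This proves the first statement.

Every other replacement in $\mathcal D$ leaves isolated agents together with a monochromatic star or a two-hub tree without foreign followers. If it leaves the empty network, the next move creates a monochromatic edge. By Lemma 3.2, a foreign follower can then only arise at a hub with lead at least $\ell$, and this hub receives all remaining agents. Hence the result lies in $\mathcal D$.

Finally, remove a hub from $\mathbf{DS}_n$, and let the opposite type have $w$ agents. After the first isolated agent has attached, the surviving hub has lead $w-1$. If $w-1\ge\ell$, which means $w>\pi+1$, it receives everybody. Otherwise, the remaining agents all attach to the new hub. ∎

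The next lemma removes the dependence on the initial network. It does not require best responses to converge.

**Lemma 5.2.** *From every initial network, the turnover dynamics reach $\mathcal D$ almost surely.*

*Proof.* The state space is finite and $\mathcal D$ is closed. So it suffices to find, from every network, a sequence of replacements that leads to $\mathcal D$.

Isolated agents never create cycles. Replacing agents on cycles therefore leads to a forest. If the forest is disconnected, replace an agent outside a fixed largest component. By Lemma 3.1, the maximum component size increases. Thus we reach a spanning tree $T$.

Call a leaf $x$ *content* if her neighbor minimizes (1) for her in $T-x$. Replacing a leaf who is not content strictly decreases
$$\Phi(T)=\sum_{\{u,v\}}d_T(u,v)+(\ell-\tfrac12)\cdot|\{\text{bichromatic edges of }T\}|.$$
So we reach a tree in which all leaves are content.

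Suppose that two leaves $x$ and $x'$ have distinct neighbors $v$ and $v'$ of the same type. Since $x$ is content,
$$d_T(v)-1\le d_T(v')-d_T(v,v')-1.$$
Hence $d_T(v)<d_T(v')$, and symmetry gives a contradiction. Thus $T$ is a star, or it consists of a path between a blue agent $b$ and a red agent $r$ with leaves attached to both ends.

Suppose that this path has inner vertices. The rest of the argument is symmetric in the colors, so assume $d_T(b)\ge d_T(r)$. The function $d_T$ is convex along paths, so every inner vertex $y$ has $d_T(y)\le d_T(b)$. For a leaf $x$ at $b$, this gives $d_{T-x}(y)<d_{T-x}(b)$. Since $x$ is content, all inner vertices are red.

Let $y$ be the inner vertex next to $r$, and let $x'$ be a leaf at $r$. Then $d_{T-x'}(r)\le d_{T-x'}(y)$. This means that $r$ and her leaves are more than half of all agents. Replace $y$. The star around $r$ is now the unique largest component. Replace agents outside this component until it is spanning. By Lemma 3.2, the result is a two-hub tree.

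In all cases, we have reached a two-hub tree. Replacing leaves preserves this property, so we may again make all leaves content. If a content follower $x$ is foreign, then her hub has lead at least $\ell$ in $T-x$, and hence at least $\ell+1$ in $T$. Only one hub can have a positive lead. Therefore $T\in\mathcal D$. ∎

We use standard facts about sampling without replacement. Arrange $N$ signs $\pm1$ in uniformly random order, where each sign has at least a constant share.

- The maximum deviation of the partial sums from their means is $O(\sqrt N)$ in probability.
- A partial sum whose length is a fraction of $N$ bounded away from $0$ and $1$ takes each value with probability $O(N^{-1/2})$.
- If the total is $O(1)$, the rescaled partial sums converge to a Brownian bridge (Billingsley, 1968, Theorem 24.1). In particular, they all stay below $c\sqrt N$ in absolute value with limiting probability
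$$K(c)=\sum_{i\in\mathbb Z}(-1)^i\mathrm e^{-2i^2c^2}.$$

**Theorem 5.3.** *Consider the turnover dynamics in either game with two types, $p\ge p_0$, and $\alpha\ge2$. The fractions of periods spent in the possible networks converge almost surely to a distribution $\mu$. It depends only on $n_B$, $n_R$, and $\lfloor\pi\rfloor$, and not on $\varepsilon$ or the initial network.*

*Let $\sigma=\mu(\mathbf{DS}_n)$, and let $j\in\{0,1,2\}$ be the number of types with more than $\pi+1$ agents.*

1. *If $j=0$, then $\mathbf{DS}_n$ is reached and never left, so $\sigma=1$.*
2. *If $j\ge1$ and $(\pi-\Delta)/\sqrt n\to\infty$, then $\sigma=\frac1{1+j}+o(1)$, and stars have mass $\frac j{1+j}+o(1)$.*
3. *If $\Delta=0$ and $\pi<n/2-1$, then $\sigma=\frac13K(\pi/\sqrt n)+o(1)$.*
4. *If $\pi\le\Delta$, then $\sigma\le1/(n_B-1)$.*
5. *If $\pi=o(\sqrt n+\Delta)$, then with $\mu$-probability $1-o(1)$ one hub has $n-o(n)$ followers. For $\Delta=0$, both segregation measures are then $\frac12+o(1)$.*

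*Proof.* By Lemmas 5.1 and 5.2, we may start in $\mathcal D$. There only replacements change the network, and their effect depends only on $n_B$, $n_R$, and $\ell$. The waiting times between replacements are independent of the network. We therefore measure time in replacements.

Suppose that $j=0$. Then $\ell\ge n_R$, so no hub of a tree without foreign followers has lead $\ell$ or more. Every replacement in $\mathbf{DS}_n$, and the replacement of any capturing hub, gives $\mathbf{DS}_n$. This proves the first statement.

From now on, let $j\ge1$. By Lemma 5.1, from every network in $\mathcal D$ the next replacement gives a star with probability at least $1/n$. Replacing the center of a star gives the empty network, so the process regenerates. A cycle between two regenerations has two phases. The first lasts until a star is reached. The second is spent in that star and has mean length $n$. The renewal-reward theorem gives the existence and uniqueness of $\mu$.

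The length of the first phase is dominated by a geometric variable with mean $n$. Events of probability $o(1)$ therefore contribute $o(n)$ to its expectation.

*Statement 2.* After a regeneration, the agents attach to a monochromatic edge in uniformly random order. Until some lead reaches $\ell$, the lead of the red hub is the number of red agents minus the number of blue agents in the tree. The maximum absolute value of this difference is at most $\Delta+O(\sqrt n)$ in probability. So the cycle starts in $\mathbf{DS}_n$ w.h.p.

Replacing a follower preserves $\mathbf{DS}_n$, since $\Delta+1<\ell$. By Lemma 5.1(2), exactly $j$ replacements leave $\mathbf{DS}_n$, and they lead to a star. Hence the first phase has mean length $(1+o(1))n/j$, of which all but $o(n)$ is spent in $\mathbf{DS}_n$. Thus
$$\sigma=\frac{n/j}{n/j+n}+o(1)=\frac1{1+j}+o(1).$$

*Statement 4.* In $\mathbf{DS}_n$, the newcomer replacing a blue follower sees a red lead of $\Delta+1\ge\ell$. So $\mathbf{DS}_n$ is left with probability at least $(n_B-1)/n$. It can be entered only by replacing a capturing hub, which has probability $1/n$. Stationarity gives $\sigma(n_B-1)\le1$.

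*Statement 5.* Fix $0<\delta<p_0/2$. Call a network in $\mathcal D$ *split* if both sides have more than $\delta n$ agents. A split network becomes a star with probability at least $1/n$. By Lemma 5.1(1), a network that is not split can become split only when its capturing hub is replaced.

Such a replacement leaves a monochromatic star of size $w\le\delta n$. We may assume $w\ge2$ by first performing one move. If $w>\ell$, all agents attach to its center. Otherwise, consider the number of red agents minus the number of blue agents in the tree after $\lfloor\delta n\rfloor$ further agents have attached. Its mean is $\delta\Delta+O(\ell)$.

This difference has absolute value at most $\ell$ with probability $o(1)$. If $\Delta=O(\sqrt n)$, then $\ell=o(\sqrt n)$ and the claim follows from the bound on point probabilities. If $\Delta/\sqrt n\to\infty$, it follows from concentration. The general case follows by passing to subsequences.

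So w.h.p. some hub has lead at least $\ell$ by the time the tree has $2\delta n$ agents. The other side then has at most $\delta n$ agents and stops growing. Hence split networks are entered with probability $o(1/n)$ per replacement, and stationarity shows that they have mass $o(1)$. Since $\delta$ was arbitrary, one hub has $n-o(n)$ followers. For $\Delta=0$, a fraction $\frac12+o(1)$ of them is foreign.

*Statement 3.* Here $j=2$. By Statements 2 and 5, it suffices to treat $\pi/\sqrt n\to c\in(0,\infty)$. A cycle starts in $\mathbf{DS}_n$ with probability $K(c)+o(1)$. In that case, its first phase is spent in $\mathbf{DS}_n$ and has mean length $n/2$.

Otherwise, the cycle starts in a captured tree. W.h.p., no lead reaches $\ell$ before $3n^{3/4}$ agents have attached, so both sides have at least $n^{3/4}$ agents. The time until one of the two hubs is replaced has mean $n/2$ and is w.h.p. at most $n\log\log n$. A given follower survives that many replacements with probability $(1+o(1))/\log n$, and these events are negatively correlated. By Chebyshev's inequality, the smaller side w.h.p. still has more than $\ell+1$ agents when a hub is first replaced.

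Whichever hub is replaced, the other one then receives everybody. Thus the first phase has mean length $(1+o(1))n/2$ overall, and the mean time in $\mathbf{DS}_n$ per cycle is $(K(c)+o(1))n/2$. Dividing by the mean cycle length $(1+o(1))\,3n/2$ gives the claim. ∎

Below the upper threshold, the recurring segregation is against the interest of almost everybody.

**Corollary 5.4.** *Let $\Delta=0$, $\pi/\sqrt n\to\infty$, and $\pi<n/2-1$. Then the turnover dynamics spend a fraction $\frac13+o(1)$ of the time in $\mathbf{DS}_n$. Yet in any star, every agent except the center has strictly lower cost than in $\mathbf{DS}_n$.*

*Proof.* The first claim is Theorem 5.3(2). A follower in $\mathbf{DS}_n$ has distance cost $5n/2-4$. As a leaf of a star, she has distance cost $2n-3$ and pays at most $\pi<n/2-1$ more for her edge. A hub who becomes a leaf increases her distance cost by $n/2-1$ and saves at least $\alpha(n/2-2)$ on edges. ∎

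## 6 Conclusion

We have determined which networks best responses select in two settings with two types of homophilic agents. The table summarizes the limits for equally large types.

| Premium | From scratch ($\alpha\ge\log^3n$): global segregation | With turnover ($\alpha\ge2$): time in $\mathbf{DS}_n$ |
|---|---|---|
| $\pi\ll\sqrt n$ | $3/4$ | $0$ |
| $\pi\sim c\sqrt n$ | $1-(1-\theta)^2/4$, with $\theta$ random | $K(c)/3$ |
| $\sqrt n\ll\pi<n/2-1$ | $1$ | $1/3$ |
| $\pi\ge n/2-1$ | $1$ | $1$ |

Homophily of order above $\sqrt n$ suffices to create segregation, while homophily of order $n$ is needed to make it permanent. In both settings, the two games give the same outcome after rescaling $\alpha$ by $2$. Under turnover, an integrated initial network has no long-run effect.

Three questions remain open. The first is the outcome of best responses from sparse connected networks without turnover. The second is how long the turnover dynamics take to forget their initial network. The third concerns three or more types, where hubs need not be adjacent and their followers may want further edges.

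## A Missing Proofs

*Proof of Lemma 4.3 for the ICF-NCG.* We have shown that every new edge has an endpoint $u$ whose distance cost falls by at most $2s^2$. A bichromatic edge costs her at least $\alpha$, so only the monochromatic price needs attention. The probability that some agent is activated three times in the last $m$ steps is at most $m^3/n^2=o(1)$. Assume that this does not happen.

An agent recruits a partner of the other type only when her own type has no isolated agents left, and hence only in the last $m$ steps. The recruited partner then has $e=1$ in $G$, because all remaining isolated agents share her type. Every other non-hub obtains her bichromatic edges through her own activations.

Suppose that $\theta=1$. Then all bichromatic edges other than the one between the hubs arise in the last $m$ steps. Every non-hub therefore has $e\le2$, and her price is at least $\alpha/2$. Each hub has $e\le m+1$, and it has $f=\Omega(n^{1/3})$ by (2) applied to the first $t_0$ steps. Thus $e=o(f^2)$, and its price is also at least $\alpha/2$. Since $2s^2<\alpha/2$, the tree $G$ is pairwise stable.

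For arbitrary $\theta$, every non-hub has $e\le3$, so her price is nonnegative. If $u$ is not a hub, her cost therefore falls by at most $2s^2$, from a value of at least $n-1$. For the hubs, apply (2) to the first $\min\{\ell,t_0\}-2$ steps, which shows that both have $f\to\infty$. A new monochromatic edge multiplies the neighborhood cost of a hub by at least
$$\frac{1+1/(f+2)}{1+1/(f+1)}=1-o(1).$$
In either case, the cost of $u$ falls by at most an $o(1)$ fraction. ∎
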